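\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}

\title{Robust Uniqueness of Generalized Bayesian Nash Equilibrium under All Priors in Smooth Games with Polyhedral Feasible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized Bayesian game, each player maximizes a conditional expected utility subject to conditional expected constraints that involve its rivals' actions. Tao and Xu showed that monotonicity of the marginal utilities does not make the generalized Bayesian Nash equilibrium (GBNE) unique. We identify the condition that replaces it. We assume that utilities are strongly concave in the own action, that constraints are affine in the own action with constant coefficients, and that marginal utilities and constraints have bounded continuous derivatives in the actions. Three properties are then equivalent. First, all sufficiently small Lipschitz perturbations of the game have at most one GBNE under every finitely supported prior. Second, for some $p\in[1,\infty)$ the game satisfies a pointwise inequality that we call $p$-monotonicity. Third, for some such $p$ the equilibrium equation has exactly one $L^p$ solution under every prior, and this solution is Lipschitz in additive shocks, uniformly in the prior. The solution is a GBNE whenever the feasible sets it induces are non-empty. Rosen's condition corresponds to $p=2$, but the valid exponents of a game can be confined to any given open subinterval of $(1,\infty)$. We also determine the quadratic games with scalar actions, at least three players and one shared capacity constraint in which total equilibrium usage is unique under every prior.
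\end{abstract}

\textbf{MSC codes.} 91A27, 91A10, 90C31, 90C33

\section{Introduction}

In a Bayesian game \cite{harsanyi}, the players' types are drawn from a common prior, and each player acts knowing only its own type. Tao and Xu \cite{taoxu} extended this model to players whose feasible sets depend on their rivals' strategies through inequalities in conditional expectation. They proved the existence of a continuous generalized Bayesian Nash equilibrium (GBNE) under H\"older, Slater and growth conditions, and studied its approximation by polynomials, following \cite{guo}. Their uniqueness theorem covers feasible sets that depend on the own type only. For action-dependent feasible sets, they gave a strongly monotone game with a continuum of equilibria. This leaves open what makes a GBNE unique.

For classical Bayesian games, two kinds of sufficient conditions are standard. The first is Rosen's diagonal strict concavity \cite{rosen}, which Ui \cite{ui} carried over to general information structures by variational inequalities; see also \cite{einy,ewerhart}. The second is a contraction or dominance condition on best responses \cite{weinstein}, used recently for risk-averse games in \cite{taoxu2}. For generalized games with complete information \cite{facchinei}, sufficient conditions are available from the theory of quasi-variational inequalities \cite{dreves,nesterov}. We know of no condition in this literature that has been shown to be necessary for uniqueness under all priors in nonlinear games, with or without constraints.

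In this paper we give a necessary and sufficient condition for uniqueness that holds under all priors and survives small perturbations of the game. We work under Assumption~\ref{ass}: smooth data with bounded derivatives, strongly concave utilities, and constraints that are affine in the own action with constant coefficients. Actions may be vectors, and the dependence on rivals' actions may be nonlinear. The contributions are as follows.

\begin{enumerate}
\item[(a)] \textbf{Characterization of uniqueness.} Each choice of active constraints gives a player a system of first-order equations. We call the game $p$-monotone if the Jacobians of these systems satisfy a joint $\ell^p$ version of Rosen's inequality, with weights that may depend on each player's own action, type and active set. Theorem~\ref{thm:main} shows that robust uniqueness under all finitely supported priors is equivalent to $p$-monotonicity for some $p\in[1,\infty)$. No single exponent suffices (Proposition~\ref{prop:exp}).

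\item[(b)] \textbf{Existence, stability and approximation.} For a $p$-monotone game, the equilibrium equation has exactly one $L^p$ solution under every prior (Theorem~\ref{thm:exist}). No density or continuity of beliefs is needed. The solution is a GBNE if the feasible sets it induces are non-empty, and its Lipschitz constant in the shocks does not depend on the prior. Thus robust uniqueness for finitely many types implies existence and quantitative stability for a continuum of types. It also implies that polynomial rules of least residual converge at the best approximation rate (Corollary~\ref{cor:poly}).

\item[(c)] \textbf{Shared capacity.} When players share a constraint, at most the total usage can be expected to be unique. For quadratic games with scalar actions, at least three players and a single shared capacity constraint, Theorem~\ref{thm:shared} shows that total usage is unique under every prior exactly when the game is aggregative and its slopes satisfy two explicit inequalities.
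\end{enumerate}

The main difficulty is to extract an exponent $p$ from a hypothesis that mentions no norm. Suppose that the linearized problem is unstable in every $L^p$. We superpose rescaled unstable examples so that the solution dominates the residual at every scale. We then connect the examples by states of small probability and obtain two exact equilibria of a nearby game.

Several ingredients have precedents. The duality in Lemma~\ref{lem:dual} is of the kind used for correlated equilibria \cite{hart,myerson}. The layered prior in Lemma~\ref{lem:infty} follows an idea of Lipman \cite{lipman}, and the decay estimate there is of Datko type \cite{datko}. Lemma~\ref{lem:scale} is in the spirit of the Choquet--Deny theorem \cite{choquet} and of catalytic majorization \cite{aubrun}. With constant weights, our inequality is a form of accretivity \cite{kato}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} proves the existence and uniqueness theorems. Section~\ref{sec:poly} treats polynomial approximation, and Section~\ref{sec:sharp} examines the roles of the exponent and of the perturbations.

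\section{The model}\label{sec:model}

There are $n\ge2$ players. Player $i$ has an action $a_i\in\R^{n_i}$ and a type $\theta_i$ in a compact convex set $\Theta_i\subset\R^{d_i}$ with more than one point. Its utility is $u_i(a,\theta)$ and its constraint function is $g_i(a,\theta)\in\R^{m_i}$. We allow $m_i=0$, and bounds on the action are counted among the constraints. Without affecting best responses, we normalize $u_i(0,a_{-i},\theta)=0$.

A \emph{prior} is any Borel probability measure $\eta$ on $\Theta=\prod_i\Theta_i$, and $\E_i$ denotes expectation conditional on $\theta_i$. We write $|\cdot|$ for the Euclidean norm of one player's vector. For a profile $\delta$ we put $|\delta|=\sum_j|\delta_j|$ and $|\delta_{-i}|=\sum_{j\ne i}|\delta_j|$. A profile $f$ of functions $f_i(\theta_i)$ belongs to $L^p$ if $\|f\|_p=(\sum_i\E|f_i|^p)^{1/p}$ is finite. Functions that agree almost everywhere are identified.

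The following assumption is in force throughout.

\begin{assumption}\label{ass}
For each player $i$:
\begin{itemize}
\item[(a)] $u_i$ is twice differentiable in $a_i$, and $-\nabla^2_{a_i}u_i\succeq\alpha I$ for a constant $\alpha>0$;
\item[(b)] $g_i(a,\theta)=G_ia_i+\bar g_i(a_{-i},\theta)$ for a constant matrix $G_i$;
\item[(c)] the map $\Phi_i:=(-\nabla_{a_i}u_i,\,g_i)$ is differentiable in $a$, both $\Phi_i$ and $D_a\Phi_i$ are continuous in $(a,\theta)$, and $D_a\Phi_i$ is bounded.
\end{itemize}
\end{assumption}

\subsection{Generalized Bayesian Nash equilibrium}

A \emph{shock} is a profile of functions $b_i=(b_i^u,b_i^g):\Theta_i\to\R^{n_i}\times\R^{m_i}$. It shifts the marginal utilities and the right-hand sides of the constraints.

\begin{definition}[GBNE]
A profile $f\in L^1$ is a GBNE under the prior $\eta$ and the shock $b$ if, for each $i$ and almost every $\theta_i$, the action $f_i(\theta_i)$ solves
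\begin{equation}\label{gbne}
\max_{a_i}\ \E_i[u_i(a_i,f_{-i},\theta)]+a_i\cdot b_i^u
\quad\text{s.t.}\quad \E_i[g_i(a_i,f_{-i},\theta)]\le b_i^g .
\end{equation}
It is a \emph{relaxed equilibrium} if $f_i(\theta_i)$ maximizes the same objective over the actions that minimize the sum of the constraint violations.
\end{definition}

For $b=0$, a GBNE is the equilibrium of \cite{taoxu}, with optimality required at almost every type. The GBNEs are exactly the relaxed equilibria at which almost all feasible sets in \eqref{gbne} are non-empty.

\begin{remark}\label{rem:feas}\rm
Suppose that $b=0$ and that some rows of $g_i$ describe a fixed non-empty polytope $\mathbb A_i$. Suppose also, as in \cite{taoxu}, that \eqref{gbne} is feasible whenever the rivals' strategies take values in $\mathbb A_{-i}$. Multiply the rows describing $\mathbb A_i$ by a large constant. By Hoffman's bound \cite{hoffman}, all actions of least violation then lie in $\mathbb A_i$, so relaxed equilibria and GBNEs coincide. This rescaling changes neither the GBNEs nor Definition~\ref{def:mono} below.
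\end{remark}

A \emph{regime} of player $i$ is a set $S\subset\{1,\dots,m_i\}$, possibly empty, such that the corresponding rows $G_{i,S}$ are linearly independent. For $(x,y)\in\R^{n_i}\times\R^{m_i}$, let
\[
\Pi_i^S(x,y)=x+G_{i,S}^{\dagger}(y_S-G_{i,S}x),
\]
where $\dagger$ denotes the pseudoinverse. This is the projection of $x$ onto $\{d:G_{i,S}d=y_S\}$. Let $\Lambda_i(x,y)$ be the projection of $x$ onto
\[
\mathcal D_i(y)=\arg\min_d\sum_l\max\{(y-G_id)_l,0\}.
\]
Finally, put $J_iv=(v,G_iv)$ and $H_i(f)=\E_i[\Phi_i(f(\theta),\theta)]$. Without a subscript, these maps act on profiles.

\begin{proposition}[Equivalent formulation]\label{prop:res}
\begin{itemize}
\item[(i)] $\Lambda_i$ is Lipschitz, and at each point it agrees with $\Pi_i^S$ for some regime $S$.
\item[(ii)] $\Lambda_i(z+J_iv)=\Lambda_i(z)+v$ and $\Pi_i^SJ_i=I$.
\item[(iii)] A profile $f$ is a relaxed equilibrium if and only if
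\begin{equation}\label{eq}
\Lambda(H(f)-b)=0 .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Part (i). The problem defining $\mathcal D_i(y)$ is a solvable linear program. Let $\lambda\in[0,1]^{m_i}$ solve its dual. By complementary slackness, $\mathcal D_i(y)$ is described by $(y-G_id)_l\le0$ for $\lambda_l<1$ and $(y-G_id)_l\ge0$ for $\lambda_l>0$. The projection of $x$ onto this polyhedron is also its projection onto the affine space given by the constraints active there. Hence it equals $\Pi_i^S(x,y)$ for some $S$.

The solution set of a linear program is Lipschitz in the right-hand side for the Hausdorff distance \cite{mangasarian}, so $\Lambda_i$ is continuous. A continuous selection of finitely many linear maps is Lipschitz, with constant at most the largest of their norms \cite{scholtes}.

Part (ii) follows from $\mathcal D_i(y+G_iv)=\mathcal D_i(y)+v$ and the formula for $\Pi_i^S$.

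Part (iii). Let $(x,y)=H_i(f)-b_i$ at a given type. The actions of least violation form the set $f_i-\mathcal D_i(y)$, and the concave objective has gradient $-x$ at $f_i$. Thus $f_i$ is optimal if and only if $0\in\mathcal D_i(y)$ and $x\cdot d\le0$ for all $d\in\mathcal D_i(y)$. This says that $\Lambda_i(x,y)=0$.
\end{proof}

\subsection{Robust uniqueness and $p$-monotone games}

\begin{definition}[Robust uniqueness]
An \emph{$\varepsilon$-perturbation} of the game replaces $u_i$ by $u_i+a_i\cdot\pi_i^u$ and $g_i$ by $g_i-\pi_i^g$, where $\pi_i=(\pi_i^u,\pi_i^g)$ is a continuous function of $(a_{-i},\theta)$ that is $\varepsilon$-Lipschitz in $a_{-i}$. The game has \emph{robust uniqueness} if, for some $\varepsilon>0$, every $\varepsilon$-perturbation has at most one GBNE under every finitely supported prior.
\end{definition}

Only the Lipschitz constant of $\pi_i$ is restricted, so the perturbations include all shocks.

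A \emph{local state} of player $i$ is a triple $s_i=(a_i,\theta_i,S_i)$, where $S_i$ is a regime. For $s=(s_1,\dots,s_n)$, let
\[
M_i(s)=\Pi_i^{S_i}D_a\Phi_i(a,\theta),\qquad M_i(s)\delta=\sum_jM_{ij}(s)\delta_j .
\]

\begin{definition}[$p$-monotonicity]\label{def:mono}
Let $1\le p<\infty$. The game is $p$-monotone if there are a constant $C$ and functions $\varphi_i(s_i,\delta_i)\in\R^{n_i}$, odd and positively homogeneous of degree $p-1$ in $\delta_i$, such that $|\varphi_i(s_i,\delta_i)|\le C|\delta_i|^{p-1}$ and
\begin{equation}\label{mono}
\sum_i\varphi_i(s_i,\delta_i)\cdot M_i(s)\delta\ \ge\ \sum_i|\delta_i|^p\qquad\text{for all }s,\delta .
\end{equation}
\end{definition}

Here $|0|^0=1$, and oddness gives $\varphi_i(s_i,0)=0$. No prior appears in \eqref{mono}. A positive constant on its right-hand side can be absorbed into $\varphi$.

For scalar actions, $M_i(s)$ is the gradient of $-\partial u_i/\partial a_i$ or of one normalized constraint $g_{il}/G_{il}$. The condition then asks for bounded positive weights $w_i$ with
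\begin{equation}\label{scalar}
\sum_iw_i(a_i,\theta_i,S_i)\,\sgn(\delta_i)|\delta_i|^{p-1}M_i(s)\delta\ \ge\ \sum_i|\delta_i|^p .
\end{equation}

\begin{example}[The classical conditions]\rm
Without constraints, the choice $p=2$ and $\varphi_i=w_i(\theta_i)\delta_i$ gives a uniform Jacobian form of the condition of Rosen \cite{rosen} and Ui \cite{ui}.

Now let actions be scalar, with $M_{ii}\ge\alpha_i>0$ and $\sum_{j\ne i}|M_{ij}|\le\beta\alpha_i$ for some $\beta<1$. Take $w_i=1/\alpha_i$. By H\"older's inequality, the left-hand side of \eqref{scalar} is at least $(1-\beta n^{1/p})\sum_i|\delta_i|^p$. Such dominant-diagonal games are therefore $p$-monotone for large $p$.
\end{example}

\begin{example}[Cournot games with congestion]\rm
Let $u_i=a_i(c_i(\theta)-\sum_ja_j)$, with constraints $0\le a_i\le\bar a_i$ and $a_i+\chi_i\sum_{j\ne i}a_j\le R_i(\theta)$, where $0<\chi_i<1$. Put $\sigma=\sum_j\delta_j$. Then $M_i\delta$ equals $\sigma+\delta_i$, $\chi_i\sigma+(1-\chi_i)\delta_i$ or $\delta_i$. Give these regimes the weights $1$, $1/\chi_i$ and $n$.

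Let $Z$ be the set of players in the last regime, and let $c=\min_i\min\{1,1/\chi_i-1\}$. For $p=2$, the left-hand side of \eqref{scalar} is at least
\[
\sigma\Big(\sigma-\sum_{i\in Z}\delta_i\Big)+c\sum_{i\notin Z}\delta_i^2+n\sum_{i\in Z}\delta_i^2\ \ge\ c\sum_{i\notin Z}\delta_i^2+\frac{3n}4\sum_{i\in Z}\delta_i^2 .
\]
So the game is $2$-monotone for every $n$.
\end{example}

Before going on, we fix a constant. The diagonal block $M_{ii}(s)$ equals $(I-P)A+P$, where $A=-\nabla^2_{a_i}u_i$ and $P$ is the orthogonal projector onto the row space of $G_{i,S_i}$. A matrix of this form with $A$ positive definite is invertible: one solves first for $Px$ and then for $(I-P)x$. Hence there is $L\ge1$ such that
\begin{equation}\label{L}
|M_i(s)\delta|\le L|\delta|,\qquad \|((I-P)A+P)^{-1}\|\le L
\end{equation}
for every regime and every $A$ in the convex hull of $I$ and the matrices $-\nabla^2_{a_i}u_i$.

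\section{Existence and uniqueness of GBNE}\label{sec:main}

\subsection{Stability of the linearized problem}

A \emph{test} consists of disjoint finite sets $T_1,\dots,T_n$ of types, a finite measure $\mu$ on the set $\prod_iT_i$ of states, and, for each $t\in T_i$, a local state $s(t)$ and a vector $\delta(t)\in\R^{n_i}$. We write $\mu(t)$ for the marginal mass of a type and discard types of mass zero. The \emph{residual} of the test is
\[
e(t)=\E_\mu[M_i(s)\delta\mid t],\qquad t\in T_i .
\]
We use the norms $\|\delta\|_p^p=\sum_t\mu(t)|\delta(t)|^p$ and $\|\delta\|_\infty=\max_t|\delta(t)|$, where $t$ runs over the types of all players. By \eqref{L}, $\|e\|_p\le nL\|\delta\|_p$. For $1\le p\le\infty$, we say that the game is \emph{$p$-stable} if there is $C$ such that
\begin{equation}\label{stable}
\|\delta\|_p\le C\|e\|_p\qquad\text{for every test.}
\end{equation}

\begin{lemma}[Duality]\label{lem:dual}
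For $1\le p<\infty$, the game is $p$-stable if and only if it is $p$-monotone.
\end{lemma}

\begin{proof}
\textbf{The ``if'' part.} Integrating \eqref{mono} against $\mu$ gives, with $C'=C$,
\begin{equation}\label{weighted}
\|\delta\|_p^p\le C'\sum_t\mu(t)|\delta(t)|^{p-1}|e(t)| .
\end{equation}
H\"older's inequality yields \eqref{stable}.

\textbf{The ``only if'' part.} We first deduce \eqref{weighted} from \eqref{stable}. Take a test with $\|\delta\|_p=1$, and let $\omega$ be the sum in \eqref{weighted}. Call a type bad if $|e(t)|>|\delta(t)|/(2C)$, and let $x=\|\delta1_{\rm bad}\|_p$. Then $x^p\le2C\omega$.

Form a new test by drawing an independent fair sign $\xi$. A type that is not bad observes $\xi$ and carries the vector $\xi\delta(t)$. A bad type does not observe $\xi$ and carries $0$, so its residual vanishes by symmetry. The new vector has norm at least $1-x$, and the new residual has norm at most $1/(2C)+nLx$. By \eqref{stable}, $1-x\le\frac12+CnLx$. This bounds $x$, and hence $\omega$, from below, and proves \eqref{weighted}.

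Next, let each $T_i$ be a finite set of pairs $(s_i,\delta_i)$. Consider
\[
\E_\mu\Big[\sum_i\varphi_i\cdot M_i(s)\delta-\sum_i|\delta_i|^p\Big],
\]
where $\mu$ is a probability measure on $\prod_iT_i$ and $|\varphi_i(s_i,\delta_i)|\le C'|\delta_i|^{p-1}$. For each $\mu$, the maximum over $\varphi$ is nonnegative by \eqref{weighted}. By the minimax theorem, a single $\varphi$ satisfies \eqref{mono} on $\prod_iT_i$.

By Tychonoff's theorem, the functions $\varphi$ that obey this bound and satisfy \eqref{mono} everywhere form a non-empty convex set, compact for pointwise convergence. This set is invariant under the commuting linear maps
\[
\varphi_i(s_i,\delta_i)\mapsto\sgn(r)|r|^{1-p}\varphi_i(s_i,r\delta_i),\qquad r\ne0 .
\]
The Markov--Kakutani theorem gives a common fixed point, which is odd and homogeneous.
\end{proof}

\begin{lemma}[The endpoint $p=\infty$]\label{lem:infty}
An $\infty$-stable game is $p$-stable for some finite $p$.
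\end{lemma}

\begin{proof}
Fix the types, the measure and the local states of a test. Let $D(t)=\E_\mu[M_{ii}\mid t]$, and define
\[
(B\delta)(t)=-D(t)^{-1}\E_\mu\Big[\sum_{j\ne i}M_{ij}\delta_j\,\Big|\,t\Big],\qquad t\in T_i .
\]
Then $e=D(\delta-B\delta)$. By \eqref{L}, $D$ and $D^{-1}$ have norm at most $L$, and $\|B\|_p\le nL^2$ for all $p$.

Fix $q\ge1$. We build a test with types $(t,k)$ in layers $k=0,\dots,q+1$. Type $(t,k)$ has local state $s(t)$ and a vector $\delta^k(t)$, with $\delta^{q+1}=0$. For each $k\le q$ and each player $i$, include a copy of $r^k\mu$ in which $i$ is in layer $k$ and its rivals are in layer $k+1$. Include also a copy of $r^{q+1}\mu$ with everyone in layer $q+1$.

As $r\to\infty$, the residual tends to $D(\delta^k-B\delta^{k+1})$ in layer $k\le q$, and to $0$ in layer $q+1$. Therefore
\[
\max_{k\le q}\|\delta^k\|_\infty\le CL\max_{k\le q}\|\delta^k-B\delta^{k+1}\|_\infty .
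\]
The choice $\delta^k=B^{q-k}x$ gives $\|B^k\|_\infty\le CL$ for $0\le k\le q$. The choice $\delta^k=(q+1-k)B^{q-k}x$ then gives $\|B^q\|_\infty\le(CL)^2/(q+1)$.

By the Riesz--Thorin theorem, with a constant $c$ that depends only on the dimensions,
\[
\|B^q\|_p\le c\,(nL^2)^{q/p}\Big(\frac{(CL)^2}{q+1}\Big)^{1-1/p}.
\]
Choose $q$, and then $p$, so that this bound is at most $1/2$. These choices do not depend on the test. The identity $\delta=B^q\delta+\sum_{k<q}B^kD^{-1}e$ now gives \eqref{stable}.
\end{proof}

Let $\kappa>0$. A test is \emph{$\kappa$-balanced} if there are numbers $x(t,t')\ge0$, indexed by pairs of types, such that
\begin{equation}\label{flow}
\begin{gathered}
\sum_{t'}x(t,t')=\mu(t)|e(t)|,\qquad \sum_tx(t,t')\le\kappa\mu(t')|\delta(t')|,\\
x(t,t')>0\ \Longrightarrow\ |e(t)|\le\kappa|\delta(t')| .
\end{gathered}
\end{equation}
For small $\kappa$, this means that every residual can be charged to much larger vectors, using a small part of their mass. We call $t$ the \emph{receiver} and $t'$ the \emph{donor}. The next lemma produces the exponent.

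\begin{lemma}[Choice of the exponent]\label{lem:scale}
Suppose that, for some $\kappa>0$, no test with $\delta\ne0$ is $\kappa$-balanced. Then the game is $p$-stable for some $p\in[1,\infty]$.
\end{lemma}

\begin{proof}
For $x\in(0,1]$, define the level $\ell(x)=k$ by $2^{-k-1}<x\le2^{-k}$. To each test with $\|e\|_\infty\le1$ and $\kappa\|\delta\|_\infty\le2$, associate the finitely supported sequence
\[
V_k=\sum_{t:\ \ell(\kappa|\delta(t)|/2)=k}\kappa\mu(t)|\delta(t)|\ -\sum_{t:\ \ell(|e(t)|)=k}\mu(t)|e(t)|,\qquad k\ge0 .
\]
These sequences form a convex cone $\mathcal V$, because we may rescale $\mu$ and take disjoint unions of tests. Replacing $(\delta,\mu)$ by $(\delta/2,2\mu)$ shows that $\mathcal V$ is invariant under the right shift.

\underline{Step 1.} No $V\in\mathcal V$ has all its partial sums positive. If it did, then $\delta\ne0$, and we could serve the receivers in order of increasing level, charging a receiver of level $k$ only to donors of level at most $k$. The partial sums show that the donors' capacity in \eqref{flow} suffices. Each pair used satisfies $\kappa|\delta(t')|>2^{-k}\ge|e(t)|$. So the test would be $\kappa$-balanced.

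\underline{Step 2.} Let $\mathcal C$ be the set of sequences $1=c_0\ge c_1\ge\cdots\ge0$. It is convex, and compact in the product topology. We claim that
\[
\mathcal C_0=\Big\{c\in\mathcal C:\ \sum_kc_kV_k\le0\ \text{ for all }V\in\mathcal V\Big\}
\]
is non-empty. Otherwise, by compactness, finitely many of these inequalities are already inconsistent on $\mathcal C$. The minimax theorem then gives one $V\in\mathcal V$ with $\sum_kc_kV_k>0$ for all $c\in\mathcal C$. Taking $c=(1,\dots,1,0,0,\dots)$ contradicts Step 1.

\underline{Step 3.} By shift invariance of $\mathcal V$, the continuous map
\[
(c_k)_k\mapsto\Big(\frac{c_k+c_{k+1}}{1+c_1}\Big)_k
\]
sends $\mathcal C_0$ into itself. By the Schauder--Tychonoff theorem it has a fixed point. A fixed point satisfies $c_{k+1}=c_1c_k$, so $c_k=y^k$ for some $y\in[0,1]$.

If $y>0$, write $y=2^{1-p}$ with $p\in[1,\infty)$. Then $x^{p-1}\le y^{\ell(x)}\le(2x)^{p-1}$, and $\sum_ky^kV_k\le0$ gives
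\[
\kappa(\kappa/2)^{p-1}\|\delta\|_p^p\le2^{p-1}\|e\|_p^p .
\]
By homogeneity this holds for every test.

If $y=0$, then $V_0\le0$ on $\mathcal V$. A test with $\delta\ne0$ and $\|e\|_\infty\le\kappa\|\delta\|_\infty/4$, scaled so that $\kappa\|\delta\|_\infty=2$, would have $V_0>0$. Hence the game is $\infty$-stable.
\end{proof}

In a balanced test, a receiver and its donors need not occur in a common state. We now connect them.

\begin{lemma}[Linking]\label{lem:link}
Let $\gamma\in(0,1]$, $\rho=\gamma/(2L)$ and $\kappa=(\gamma\rho)^2$. If some test with $\delta\ne0$ is $\kappa$-balanced, then some test with $\delta\ne0$ satisfies
\begin{equation}\label{small}
|e(t)|\le\gamma\,\E_\mu[\,|\delta|\mid t\,]\qquad\text{for every type }t .
\end{equation}
\end{lemma}

\begin{proof}
Replace each type $t$ by two copies $(t,\pm)$, with the same local state and with vectors $\pm\delta(t)$. Put one copy of $\mu$ on the states with all signs $+$, and one on the states with all signs $-$. Give each player an \emph{idle} type with vector $0$ and any local state.

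A \emph{link of mass $m$} between two types of different players consists of four states of mass $m/2$, one for each pair of signs, in which all other players are idle. Multiply both sides of \eqref{small} by the mass of the type, so that they become sums over states. For a signed copy of either linked type, the cross terms cancel. The link therefore adds at most $mL$ times the length of that type's own vector to the left-hand side. It adds at least $\gamma m$ times the length of its partner's vector to the right-hand side. Idle types have residual zero by symmetry.

For each pair with $x(t,t')>0$, put
\[
m(t,t')=\frac{x(t,t')}{\sqrt\kappa\,|\delta(t')|}.
\]
By \eqref{flow},
\begin{equation}\label{mass}
\sum_{t'}m(t,t')\le\sqrt\kappa\,\mu(t),\quad \sum_tm(t,t')\le\sqrt\kappa\,\mu(t'),\quad \sum_{t'}m(t,t')|\delta(t')|=\frac{\mu(t)|e(t)|}{\sqrt\kappa}.
\end{equation}
If $t$ and $t'$ belong to different players, join them by a link of mass $m(t,t')$. Otherwise, create a \emph{relay} type of another player, again in two signed copies, with any local state and a vector of length $\rho|\delta(t')|$. Join it to both $t$ and $t'$ by links of mass $m(t,t')$.

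For a relay with link mass $m$, the left-hand side is at most $2mL\rho|\delta(t')|=\gamma m|\delta(t')|$. Its link to $t'$ contributes at least this much to the right-hand side.

For a copy of an original type $t$, \eqref{mass} bounds the left-hand side by $\mu(t)(|e(t)|+2L\sqrt\kappa|\delta(t)|)$. The right-hand side is at least $\gamma\mu(t)(|\delta(t)|+\rho|e(t)|/\sqrt\kappa)$. Since $\sqrt\kappa=\gamma\rho$ and $2L\sqrt\kappa=\gamma^2\le\gamma$, the new test satisfies \eqref{small}.
\end{proof}

\subsection{Existence under an arbitrary prior}

\begin{theorem}[Existence and stability]\label{thm:exist}
Suppose that Assumption~\ref{ass} holds and that the game is $p$-monotone. Then there is a constant $C$ with the following property. For every prior and every shock $b\in L^p$, there is exactly one relaxed equilibrium $f^b$ in $L^p$, and
\begin{equation}\label{lip}
\|f^b-f^{b'}\|_p\le C\|b-b'\|_p\qquad\text{for all }b,b'\in L^p.
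\end{equation}
\end{theorem}

In particular, there is at most one GBNE in $L^p$. In the setting of Remark~\ref{rem:feas}, there is exactly one GBNE.

\begin{proof}
We use continuation. Fix $\bar\theta\in\Theta$ and put
\[
\Phi_i^0=J_ia_i,\qquad \Phi_i^1=\Phi_i\big((a_i,0),(\theta_i,\bar\theta_{-i})\big),\qquad \Phi_i^2=\Phi_i .
\]
Define $\Phi^\tau$ for $\tau\in[0,2]$ by piecewise linear interpolation, and let $H^\tau_i(f)=\E_i[\Phi_i^\tau(f,\theta)]$.

The Jacobians $\Pi_i^{S_i}D_a\Phi_i^\tau$ satisfy \eqref{stable} with a constant $C_0\ge1$ independent of $\tau$. For $\tau\le1$, they involve only the own action, and the claim follows from \eqref{L}. Taking $\delta_{-i}=0$ in \eqref{mono} gives $\varphi_i\cdot M_{ii}(s)\delta_i\ge|\delta_i|^p$ for all $s$. Thus the same functions $\varphi_i$ satisfy \eqref{mono} at $\tau=1$ and at $\tau=2$, hence throughout $[1,2]$. The claim follows there as in Lemma~\ref{lem:dual}.

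Let $C=C_0\max_{i,S}\|\Pi_i^S\|$. Call $\tau$ \emph{good} if, for every prior and every $b\in L^p$, the equation $\Lambda(H^\tau(f)-b)=0$ has exactly one solution $f=\Sigma^\tau(b)$ in $L^p$, and $\Sigma^\tau$ is $C$-Lipschitz. By Proposition~\ref{prop:res}, $\Sigma^0(b)=-\Lambda(-b)$, so $0$ is good. We show in three steps that goodness propagates over intervals of a fixed length.

\underline{Step 1.} Choose $h>0$ such that $H^{\tau'}-H^\tau$ is $1/(2C)$-Lipschitz in $L^p$, for every prior, whenever $|\tau'-\tau|\le h$. Let $\tau$ be good. The equation at $\tau'$ is equivalent to
\[
f=\Sigma^\tau\big(b-(H^{\tau'}-H^\tau)(f)\big).
\]
The right-hand side is a contraction with constant $1/2$. So $\Sigma:=\Sigma^{\tau'}$ is well defined and $2C$-Lipschitz. It remains to improve $2C$ to $C$.

\underline{Step 2.} Let the prior be finitely supported, so that all spaces are finite dimensional. By Proposition~\ref{prop:res}(i), the space of shocks is covered by the finitely many closed sets
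\[
\{b:\ \Pi^S(H^{\tau'}(\Sigma(b))-b)=0\},
\]
where $S$ assigns a regime to each type. A Lipschitz map has derivative zero almost everywhere on its zero set. Hence for almost every $b$ there is an assignment $S$ with
\[
\Pi^S\,DH^{\tau'}(\Sigma(b))\,D\Sigma(b)=\Pi^S .
\]
For each direction $z$, the vector $D\Sigma(b)z$ thus defines a test with residual $\Pi^Sz$. This gives $\|D\Sigma(b)z\|_p\le C\|z\|_p$ for almost every $b$, so $\Sigma$ is $C$-Lipschitz.

\underline{Step 3.} Let the prior be arbitrary. Take increasing finite Borel partitions $\mathcal P_i^m$ of $\Theta_i$ with diameters tending to $0$. Replace $\theta_i$ by a fixed point $\theta_i^m$ of its cell, and let $\eta^m$ be the law of $\theta^m$.

Given $f=\Sigma(b)$, put $z=H^{\tau'}(f)-b$, so that $\Lambda(z)=0$. Let $f_i^m$ and $y_i^m$ be the conditional expectations of $f_i$ and $z_i$ given $\mathcal P_i^m$. Define
\[
z^m=y^m-J\Lambda(y^m),\qquad b_i^m=\E[\Phi_i^{\tau'}(f^m,\theta^m)\mid\mathcal P_i^m]-z_i^m .
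\]
Since $\Lambda(z^m)=0$, the profile $f^m$ is the solution for the prior $\eta^m$ and the shock $b^m$. Martingale convergence, Assumption~\ref{ass}(c) and dominated convergence give $f^m\to f$ and $b^m\to b$ in $L^p$. Apply Step 2 to two such sequences and pass to the limit. This shows that $\tau'$ is good.

After finitely many repetitions, $\tau=2$ is good.
\end{proof}

\subsection{Uniqueness of GBNE}

The following lemma turns a test into a pair of equilibria.

\begin{lemma}[Realization]\label{lem:real}
Let a test and $\gamma>0$ be given. One can identify the types with distinct points of the sets $\Theta_i$, and choose $\tau>0$, profiles $f$ and $v$, and a shock $b$, so that the following holds under the prior proportional to $\mu$. The profile $f$ is a GBNE for the shock $b$, the profile $f+\tau\delta$ is a GBNE for the shock $b+Jv$, and
\begin{equation}\label{v}
|v(t)-\tau e(t)|\le\gamma\tau\,\E_\mu[\,|\delta|\mid t\,]\qquad\text{for every type }t .
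\end{equation}
If $D_a\Phi$ is constant, then $v=\tau e$.
\end{lemma}

\begin{proof}
Let $f(t)$ and $S(t)$ be the action and the regime in $s(t)$. Place each $t\in T_i$ near the point of $\Theta_i$ in $s(t)$, keeping different types distinct. Put
\[
\Delta=H(f+\tau\delta)-H(f),\qquad v(t)=\Pi_i^{S(t)}\Delta(t).
\]
By continuity of $D_a\Phi$, \eqref{v} holds if the displacements and $\tau$ are small. If $D_a\Phi$ is constant, then $v=\tau e$.

Fix $t\in T_i$ and write $S=S(t)$. The vector $\Delta(t)-J_iv(t)$ lies in
\[
\ker\Pi_i^S=\{(x,y):\ x\in\operatorname{range}G_{i,S}^T,\ y_S=0\}.
\]
Let $z(t)=(-rG_{i,S}^T\mathbf 1,\,y)$, where $y_S=0$ and all other entries of $y$ equal $-r$. Put $b=H(f)-z$. For large $r$, both
\[
H(f)-b=z\qquad\text{and}\qquad H(f+\tau\delta)-b-Jv=z+\Delta-Jv
\]
have, at each type, the form $(-G_{i,S}^T\lambda,y')$ with $\lambda\ge0$, $y'\le0$ and $y'_S=0$. These are the Karush--Kuhn--Tucker conditions of the concave program \eqref{gbne}.
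\end{proof}

We can now prove the main result.

\begin{theorem}[Characterization of robust uniqueness]\label{thm:main}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{itemize}
\item[(i)] The game has robust uniqueness.
\item[(ii)] The game is $p$-monotone for some $p\in[1,\infty)$.
\item[(iii)] For some $p\in[1,\infty)$, every prior and every shock in $L^p$ admit exactly one relaxed equilibrium in $L^p$, and \eqref{lip} holds with a constant independent of the prior.
\end{itemize}
Moreover, (ii) and (iii) hold for the same exponents $p$.
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(iii) is Theorem~\ref{thm:exist}.

(iii)$\Rightarrow$(ii). For any test and $\gamma>0$, Lemma~\ref{lem:real} and \eqref{lip} give
\[
\|\delta\|_p\le C\|J\|\,(\|e\|_p+\gamma n\|\delta\|_p),
\]
where $\|J\|=\max_i\|J_i\|$. Let $\gamma\to0$ and apply Lemma~\ref{lem:dual}.

(iii)$\Rightarrow$(i). A GBNE $f$ of an $\varepsilon$-perturbation is a GBNE of the original game for the shock $b_i=\E_i[\pi_i(f_{-i},\theta)]$. Two such equilibria satisfy $\|f-f'\|_p\le Cn\varepsilon\|f-f'\|_p$. They coincide if $Cn\varepsilon<1$.

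(i)$\Rightarrow$(ii). Suppose that (ii) fails, and let $\varepsilon>0$. Put
\[
\gamma=\min\Big\{\frac1{2L},\ \frac{\varepsilon}{8L^2\|J\|}\Big\}.
\]
By Lemmas~\ref{lem:dual} and \ref{lem:infty}, the game is not $p$-stable for any $p\in[1,\infty]$. By Lemmas~\ref{lem:scale} and \ref{lem:link}, some test with $\delta\ne0$ satisfies \eqref{small}.

For $t\in T_i$, let $d(t)=\E_\mu[|\delta_{-i}|\mid t]$. By \eqref{L}, $|\delta(t)|\le L|e(t)|+L^2d(t)$. Together with \eqref{small} and $L\gamma\le1/2$, this gives $\E_\mu[|\delta|\mid t]\le4L^2d(t)$. Apply Lemma~\ref{lem:real}. By \eqref{small} and \eqref{v},
\[
|J_iv(t)|\le8L^2\|J\|\gamma\tau d(t)\le\varepsilon\tau d(t).
\]
At each state $(t_1,\dots,t_n)$ in the support of the prior, define
\[
\pi_i(a_{-i})=b(t_i)+\frac{J_iv(t_i)}{\tau d(t_i)}\sum_{j\ne i}\frac{\delta(t_j)}{|\delta(t_j)|}\cdot\big(a_j-f(t_j)\big),
\]
with $0/0=0$. These maps are affine and $\varepsilon$-Lipschitz. Extend them to all $\theta\in\Theta$ by a continuous partition of unity.

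The conditional expectation of $\pi_i$ equals $b_i$ when the rivals play $f$, and $b_i+J_iv_i$ when they play $f+\tau\delta$. Hence $f$ and $f+\tau\delta$ are distinct GBNEs of the same $\varepsilon$-perturbation. Since $\varepsilon$ was arbitrary, (i) fails.
\end{proof}

\subsection{Uniqueness of total usage under a shared constraint}

Suppose that two players with scalar actions face the same constraint. In the regime where it binds for both, their rows $M_i(s)$ are proportional, so \eqref{mono} fails for every $p$. This is what happens in the counterexample of \cite{taoxu}. The players can pass capacity to each other, and the remaining question is whether this is the only source of multiplicity.

We answer it for the game with scalar actions and
\begin{equation}\label{shared}
u_i=a_i\Big(c_i(\theta)-\frac12a_i-\sum_{j\ne i}m_{ij}a_j\Big),\qquad g_i=\sum_ja_j-R(\theta).
\end{equation}
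Here the $m_{ij}$ are constants, $c_i$ and $R$ belong to $L^2(\eta)$, and there are no other constraints. Write $Q=\sum_jf_j$ for the total usage. A profile $f$ is a GBNE if and only if $\max\{x_i,y_i\}=0$ almost everywhere for each $i$, where
\[
x_i=\E_i\Big[f_i+\sum_{j\ne i}m_{ij}f_j-c_i\Big],\qquad y_i=\E_i[Q-R].
\]

\begin{theorem}[Shared capacity]\label{thm:shared}
Let $n\ge3$. For the game \eqref{shared}, the following are equivalent.
\begin{itemize}
\item[(i)] For every prior and all $c_i,R\in L^2(\eta)$, any two GBNEs in $L^2$ have the same total usage almost surely.
\item[(ii)] There are numbers $\beta_i\le1$ such that $m_{ij}=\beta_i$ for all $j\ne i$, and
\[
\lambda:=\sum_i\lambda_i<1,\qquad\text{where }\ \lambda_i=\frac{\max\{-\beta_i,0\}}{1+\max\{-\beta_i,0\}} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i). Let $f,f'$ be GBNEs. Put $\delta=f'-f$, $\sigma=\sum_j\delta_j$ and $\sigma_i=\E_i\sigma$. Complementarity gives $(x_i'-x_i)(y_i'-y_i)\le0$, that is,
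\[
\big((1-\beta_i)\delta_i+\beta_i\sigma_i\big)\sigma_i\le0 .
\]
If $\beta_i=1$, then $\sigma_i=0$. In all cases $\delta_i\sigma_i\le\lambda_i\sigma_i^2$. Hence $\E\sigma^2=\sum_i\E[\delta_i\sigma_i]\le\lambda\E\sigma^2$, and $\sigma=0$.

(i)$\Rightarrow$(ii). Let $\xi$ be a fair sign. In the two priors below, a player who does not observe $\xi$ has a single idle type and plays $0$.

\underline{Step 1.} Suppose that $k:=m_{31}z+m_{32}(1-z)>1$ for some $z\in\R$. Player 3 always observes $\xi$, and nothing else. Players 1 and 2 observe $\xi$ on an independent event $A$ of probability $1/k$, and are otherwise idle. The remaining players are always idle. On $A$, let $R=0$ and let $c_1,c_2$ be a large constant. Off $A$, let $R$ be large and $c_1=c_2=0$. Put $c_i=0$ for $i\ge3$.

The profile $0$ is a GBNE. Consider also
\[
f_1=z\xi1_A,\qquad f_2=(1-z)\xi1_A,\qquad f_3=-\xi .
\]
On $A$, players 1 and 2 have $y_i=0$ and $x_i<0$. Player 3 has $x_3=-\xi+k\xi/k=0$ and $y_3<0$. Idle types have $x_i=0$ by symmetry, and $y_i<0$. So $f$ is a GBNE, and its total usage is nonzero off $A$.

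This contradicts (i). Hence $k\le1$ for all $z$, which means $m_{31}=m_{32}\le1$. The same argument applies to any three players.

\underline{Step 2.} Suppose that $\lambda\ge1$, and let $I=\{i:\beta_i<0\}$. Independently of $\xi$, draw one of the following events. With relative weight $1$, exactly the players in $I$ observe $\xi$. For each $i\in I$, with relative weight $(\lambda-1)/(1-\lambda_i)$, only player $i$ observes $\xi$. An observer does not learn which event occurred. Let all $c_i=0$, and let $R$ be large.

Let each observer $i$ play $\lambda_i\xi$. Direct calculation gives $\E_iQ=\xi$, so $x_i=(1-\beta_i)\lambda_i\xi+\beta_i\xi=0$. Idle types again have $x_i=0$. This profile and $0$ are GBNEs with different total usage, which contradicts (i).
\end{proof}

\begin{corollary}
Suppose that (ii) of Theorem~\ref{thm:shared} holds with all $\beta_i<1$, and let $f$ be a GBNE in $L^2$. Then the GBNEs in $L^2$ are exactly the profiles $f+\delta$, $\delta\in L^2$, such that almost surely
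\[
\sum_i\delta_i(\theta_i)=0,\qquad (1-\beta_i)\delta_i\le-x_i,\qquad \delta_iy_i=0 .
\]
If the prior is equivalent to the product of its marginals, then $f$ is the only GBNE in $L^2$ unless at least two players have a binding constraint at almost every type.
\end{corollary}

\begin{proof}
By the theorem, $\sum_i\delta_i=0$ is necessary. Given this, $y_i$ is unchanged and $x_i$ becomes $x_i+(1-\beta_i)\delta_i$, which yields the description. Under the last hypothesis, $\sum_i\delta_i=0$ forces each $\delta_i$ to be constant. If $\delta\ne0$, at least two of these constants are nonzero, and the corresponding $y_i$ vanish almost everywhere.
\end{proof}

\section{Polynomial approximation of GBNE}\label{sec:poly}

Tao and Xu \cite{taoxu} prove that cluster points of their polynomial equilibria are GBNEs. For $p$-monotone games, a different polynomial rule converges, with an error bound. Its iterates need not be exactly feasible. Let $\mathcal Q_d$ be the space of profiles of polynomials of degree at most $d$, and let $r(f)=\|\Lambda(H(f))\|_p$.

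\begin{corollary}\label{cor:poly}
Let the game be $p$-monotone, and let $f^*$ be its relaxed equilibrium in $L^p$ for $b=0$. There is a constant $K$, independent of the prior, such that
\[
K^{-1}r(f)\le\|f-f^*\|_p\le K\,r(f)\qquad\text{for all }f\in L^p .
\]
The function $r$ attains its minimum on $\mathcal Q_d$, and any minimizers $f^d$ satisfy
\[
\|f^d-f^*\|_p\le K^2\min_{f\in\mathcal Q_d}\|f-f^*\|_p\to0\qquad\text{as }d\to\infty .
\]
\end{corollary}

\begin{proof}
The lower bound holds because $\Lambda\circ H$ is Lipschitz and vanishes at $f^*$. By Proposition~\ref{prop:res}(ii), $f$ solves \eqref{eq} for the shock $J\Lambda(H(f))$, so \eqref{lip} gives the upper bound. Thus $r$ is continuous and coercive on the finite-dimensional space $\mathcal Q_d$, and the two bounds give the estimate for $f^d$. Polynomials are dense in $L^p$ because the type spaces are compact.
\end{proof}

\section{Sharpness of the characterization}\label{sec:sharp}

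We first show that the exponent in Theorem~\ref{thm:main} cannot be fixed in advance.

\begin{proposition}\label{prop:exp}
\begin{itemize}
\item[(i)] For any $1<q_1<q_2<\infty$, there is a game that is $p$-monotone for some $p\in(q_1,q_2)$ and for no $p$ outside this interval.
\item[(ii)] There are two games with robust uniqueness such that the game formed by playing them side by side, with disjoint sets of players, does not have robust uniqueness.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $1<q_1<p_1$ and $1<p_2<q_2$. We define two games, each with $k$ players and scalar actions, where $k$ is large.

\underline{Game A.} Let $u_i=-a_i^2/2$, with constraints $a_i\le\beta a_j$ for all $j\ne i$, where $\beta=k^{-1/p_1}$. With unit weights, the left-hand side of \eqref{scalar} is at least $(1-\beta k^{1/p})\sum_i|\delta_i|^p$. So the game is $p$-monotone for $p>p_1$.

Conversely, suppose that \eqref{scalar} holds, and fix $(a,\theta)$. For an ordered pair $j\ne l$, let player $j$ have $\delta_j=1$ and the regime $a_j\le\beta a_l$. Let each $i\ne j$ have $\delta_i=\beta/2$ and the regime $a_i\le\beta a_j$. Sum \eqref{scalar} over all pairs. Each weight involved occurs once in the first role and $k-1$ times in the second. Therefore $1-(k-1)(\beta/2)^p>0$. For large $k$, this fails for all $p\le q_1$.

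\underline{Game B.} Let $\theta_j=(\theta_{ji})_{i\ne j}$ range over the probability simplex. There are no constraints, and
\[
u_i=-a_i^2/2+\beta a_i\sum_{j\ne i}\theta_{ji}a_j,\qquad\beta=k^{1/p_2-1}.
\]
With unit weights, the left-hand side of \eqref{scalar} is at least $(1-\beta k^{1-1/p})\sum_i|\delta_i|^p$. So the game is $p$-monotone for $p<p_2$.

Conversely, suppose that \eqref{scalar} holds, and fix $a$. For $j\ne l$, let player $j$ have $\delta_j=1$ and the type concentrated on $l$. Let each $i\ne j$ have $\delta_i=x:=2/(\beta(k-1))$ and the type concentrated on $j$. Summing over pairs as before gives $-1+(k-1)x^p>0$. Since $x\sim2k^{-1/p_2}$, for large $k$ this fails for all $p\ge q_2$.

The two games played side by side are $p$-monotone if and only if each of them is. For (i), choose $q_1<p_1<p_2<q_2$. For (ii), choose $q_2<q_1$ and apply Theorem~\ref{thm:main}.
\end{proof}

By (ii), an arbitrarily weak interaction between two games with robust uniqueness can create multiple equilibria under a suitable prior. It also follows that perturbations cannot be replaced by shocks in Theorem~\ref{thm:main}. For linear-quadratic games in which all players interact, they can be, at the cost of an arbitrarily small margin.

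\begin{proposition}
Suppose that actions are scalar, that $D_a\Phi$ is constant, and that $M_{ij}\ne0$ for all $i\ne j$ in every regime. Suppose that there is at most one GBNE for every finitely supported prior and every shock. Then, for every $\varepsilon>0$, inequality \eqref{scalar} holds for some $p$ and some bounded positive weights when $M_{ii}$ is replaced by $M_{ii}+\varepsilon$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:dual}--\ref{lem:scale} use only bounds on the matrices and on the inverses of their averaged diagonal blocks. They therefore apply to the shifted matrices. If the conclusion fails, then for every $\kappa>0$ there is a test with $\delta\ne0$ that satisfies \eqref{flow} with $e$ replaced by $\tilde e=e+\varepsilon\delta$. Let $c>0$ be the least value of $|M_{ij}|$ over $i\ne j$ and all regimes. Put $\rho=c/(4L)$, and take $\kappa$ small.

Repeat the construction of Lemma~\ref{lem:link} with three changes. First, merge the two copies of each type with $\delta(t)=0$. Second, use only the receivers with $|\tilde e(t)|>\varepsilon|\delta(t)|/2>0$. Such a receiver satisfies $|\delta(t)|\le2\kappa|\delta(t')|/\varepsilon\le|\delta(t')|$ for each of its donors $t'$. Third, let each link consist of two opposite sign pairs, each of mass $m$. Choose them so that, at the end of the link nearer the receiver, the cross term has the sign opposite to that type's own vector.

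For each type, consider the product of its new mass, its new residual and the sign of its vector. For a relay, this product is at most
\[
m|\delta(t')|\,(2L\rho+2L\kappa/\varepsilon-c)<0 .
\]
For a copy of an original type with $\delta(t)\ne0$, by \eqref{mass} it is at most
\[
\mu(t)\Big(|\tilde e(t)|-\varepsilon|\delta(t)|+3L\sqrt\kappa\,|\delta(t)|-\frac{c\rho}{\sqrt\kappa}|\tilde e(t)|\,1_{\{t\text{ is a receiver in use}\}}\Big).
\]
This is also negative for small $\kappa$.

For each type with a nonzero vector, add a state in which all its rivals are idle. Since $M_{ii}>0$, the mass of this state can be chosen to make the residual of that type zero. The construction is symmetric in the signs, so types with vector $0$ also have residual zero. We obtain a test with $\delta\ne0$ and $e=0$. By Lemma~\ref{lem:real}, some shock admits two GBNEs, a contradiction.
\end{proof}

We have not characterized uniqueness without robustness in general, and the results do not cover constraints that are nonlinear in a player's own action.

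\end{document}
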